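\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{asm}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Rb}{\overline{\mathbb R}}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eqd}{\overset{d}{=}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Logit versus Probit in Fixed Effects Panels\\ with Unrestricted Serial Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We study binary choice panels with fixed effects in which each error has a known conditional distribution and the model leaves serial dependence unrestricted.
For the logit link, we derive closed-form moment inequalities and an observable bound on the ambiguity in the scale of the coefficient.
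Suppose that the covariates are bounded and vary continuously, the fixed effect is bounded, and the errors generating the data have a well-conditioned Gaussian copula.
Although the researcher imposes none of this, the identified set shrinks exponentially in the number of periods $T$ for logit and at rate $1/T$ for probit, and both orders are exact.
With mutually independent normal effects, ergodic errors, and i.i.d.\ full-support covariates, probit is the only link with a positive log-concave density that is not point identified as $T\to\infty$.
Links in this class with an exponential tail are point identified from three periods, given large support, light-tailed effects, and tail-independent errors.
For a scalar logit coefficient in a known compact positive interval, we give a confidence set that is valid in finite samples under any serial dependence.
With $n$ units, bounded effects, the Gaussian copula, and i.i.d.\ covariates with a continuous positive density, its length is $O_p(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$ once $T/\log n\to\infty$.

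\smallskip
\noindent\textbf{Keywords:} identification; nonlinear panel models; fixed effects; serial dependence; moment inequalities.\par
\noindent\textbf{JEL:} C12, C14, C23, C25.

\section{Introduction}

\subsection{Motivation and approach}

Consider the binary choice panel model
\begin{equation}
\label{eq:model}
Y_t=\one\{X_t'\beta+A-V_t\ge0\},\qquad V_t\mid(X,A)\sim H,\qquad t=1,\ldots,T,
\end{equation}
where $X=(X_1,\ldots,X_T)$ and the link $H$ is known.
Nothing restricts the distribution of the fixed effect $A$ given $X$, or the copula of the errors given $(X,A)$.

In linear and Poisson panels, the conditional mean identifies the coefficient, and serial correlation matters only for standard errors.
The conditional logit estimator, by contrast, is derived under serial independence and is not robust to its failure \citep{KMW}.
\citet{BLM}, henceforth BLM, single out~\eqref{eq:model} as an open case and show how to compute its identified set when the covariates are discrete.
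In their probit design with a binary covariate, four periods under~\eqref{eq:model} give a wider set than two periods under serial independence.
Their computations leave open whether the magnitude of $\beta$ can be learned precisely without an assumption on serial dependence.

There is a natural reason to expect that it cannot.
A persistent component can be moved between the errors and the fixed effect, and doing so changes the scale of $\beta$.
This paper shows that the argument is decisive for probit and often fails for logit.
A component that turns one logistic distribution into a wider one has tails heavier than the original logistic.
Such a component leaves a trace in the data, in the form of units whose outcome is almost always one.
When these units are rare, the scale is tightly determined.

Throughout, we distinguish the \emph{model} from the \emph{population}.
The model is always~\eqref{eq:model}, so a candidate coefficient may be rationalized by any copula and any fixed effect.
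Further conditions only describe the population at which the identified set is evaluated.
Some conditions of this kind are unavoidable (Remark~\ref{rem:population}).

\subsection{Contributions}

Our first contribution is a closed-form analysis of the logit model.
We construct a linear combination of the outcomes in $k$ periods whose conditional mean is the \emph{product} of the $k$ choice probabilities, whatever the serial dependence.
It implies that if $b$ and $\rho b$ both belong to the identified set, with $0<\rho<1$, then
\begin{equation}
\label{eq:intro}
1-\rho\ \le\ e\,T\,\frac{\E[\bar Y^{\,T}\mid X=x]}{\min_t\E[Y_t\mid X=x]}
\end{equation}
at almost every covariate path with distinct indices $x_t'b$ (Theorem~\ref{thm:logit}).
Here $\bar Y^{\,T}$ is the $T$th power of the unit's average outcome.
The bound holds in every population, and its right-hand side is observable.

Our second contribution is point identification in short panels.
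For links with a positive log-concave density and an exponential tail, including logit, three periods suffice if the covariates have large support, the fixed effect has light tails, and the errors are tail independent (Theorem~\ref{thm:three}).
Two periods do not suffice for logit with independent errors.
No finite number suffices for probit with nondegenerate jointly normal errors.

Our third contribution is the rate of contraction.
Take a population with bounded, continuously varying covariates and errors with a well-conditioned Gaussian copula, such as independent errors.
With a bounded fixed effect, the diameter of the identified set is exponentially small in $T$ for logit and of order $1/T$ for probit, with matching lower bounds.
With a normal fixed effect, it falls faster than any power of $T$ for logit and stays bounded away from zero for probit (Theorem~\ref{thm:rates}).
We also characterize the limit set for every link with a positive log-concave density, when the fixed effect, ergodic errors, and i.i.d.\ full-support covariates are mutually independent.
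With a normal fixed effect, probit is the only such link whose limit set is not a point (Theorem~\ref{thm:limit}).

Our fourth contribution is inference for a scalar logit coefficient in a known compact positive interval.
The confidence set of Theorem~\ref{thm:inference} has finite-sample coverage under every serial dependence.
With a bounded fixed effect, the Gaussian copula, and i.i.d.\ covariates with a continuous positive density, it shrinks at nearly the root-$n$ rate as soon as $T/\log n\to\infty$.
For probit in the same populations, no valid confidence set can be shorter than order $1/T$.

\subsection{Related literature}

\paragraph{Identification.}
The closest work is BLM, from whom we take the specification and its reduction to outcome distributions with given means.
Their results for~\eqref{eq:model} are computational and concern discrete covariates.
\citet{KT} study the analogous coupling problem in linear quantile panels.
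The direction of $\beta$ is identified by the argument of \citet{Manski}, so our subject is its scale.
Under serial independence, logit is special for a different reason: with two periods and bounded covariates it is the only identified link \citep{Cham}, although more links qualify with more periods \citep{DDM}.

Our moment functions extend the Poisson quasi-difference, whose robustness to serial dependence is developed by \citet{Wool99}.
The rational form of logit probabilities is used under serial independence by \citet{DDL} and \citet{Dano}, the latter through partial fractions.
The distribution that rescales a logistic variable is the bridge distribution of \citet{WL}.
That normal heterogeneity confounds the probit scale under unrestricted serial dependence is textbook material \citep[Chapter~15]{Wool10}, and Theorem~\ref{thm:rates}(d) records it for comparison.

\paragraph{Long panels and inference.}
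Bias corrections for dependent data, such as those of \citet{HK} and \citet{DJ}, maintain mixing conditions and remove finitely many powers of $1/T$.
Our sets remain valid when mixing fails.
\citet{CFHN} and \citet{DDL} obtain exponential contraction for average effects, whereas our rates concern the coefficient.
The factorization condition in Theorem~\ref{thm:limit} resembles conditions that identify an unknown noise level in deconvolution \citep{SVB}.

\subsection{Notation}

We write $\Lambda(u)\equiv1/(1+e^{-u})$, and $\Phi$ and $\varphi$ for the standard normal CDF and density.
CDFs are extended by continuity to $\Rb\equiv[-\infty,+\infty]$.
For a set $S$ of periods, $\bar Y_S$ is the average of $Y_t$ over $S$.
The true coefficient is $\beta_0$.
At a covariate path $x$, we set $z_t\equiv x_t'\beta_0$ and $m_t\equiv\E[Y_t\mid X=x]$.
The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

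\section{Model}
\label{sec:model}

\begin{asm}
\label{asm:model}
The data are generated by~\eqref{eq:model} with $T\ge2$, $\beta=\beta_0\ne0$, and real-valued $A$.
The link $H$ has a positive log-concave density $h$ on $\R$.
\end{asm}

For $u\in\R^T$, let $\mathcal M(u)$ be the set of distributions $P$ on $\{0,1\}^T$ for which there is a pair $(Y,A')$, with $Y\sim P$ and $A'\in\Rb$, such that
\begin{equation}
\label{eq:coupling}
\E[Y_t\mid A']=H(u_t+A'),\qquad t=1,\ldots,T.
\end{equation}
We say that $A'$ \emph{rationalizes} $u$.
The set $\mathcal M(u)$ is the convex hull of the compact set of distributions whose mean is $(H(u_t+a))_{t\le T}$ for some $a\in\Rb$.
It is therefore compact and closed under mixing.
With $P_x$ the distribution of $Y$ given $X=x$, the identified set is
$$
\Theta_T\equiv\bigl\{b:\ P_x\in\mathcal M(x_1'b,\ldots,x_T'b)\text{ for almost every }x\bigr\}.
$$
BLM show that every outcome distribution with the required means is generated by some copula, and allowing $A'=\pm\infty$ amounts to taking a closure.
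When $X$ has finite support, $\Theta_T$ is thus their identified set.

\begin{asm}
\label{asm:direction}
The support of $X_2-X_1$ contains a ball centered at the origin.
\end{asm}

This assumption serves only to fix the direction of the coefficient, as in \citet{Manski}.
If $b\in\Theta_T$, then $(x_2-x_1)'b\le0$ implies $m_2\le m_1$, which implies $(x_2-x_1)'\beta_0\le0$.
Unless $b$ is a positive multiple of $\beta_0$, this implication fails on an open cone, which has positive probability.
Hence, under Assumptions~\ref{asm:model} and~\ref{asm:direction},
$$
\Theta_T=\{c\beta_0:c\in\mathcal C_T\},\qquad\text{where}\quad\mathcal C_T\equiv\{c>0:c\beta_0\in\Theta_T\}\ni1 .
$$

\section{Identification}
\label{sec:identification}

\subsection{Moment inequalities for the logit link}

Let $S$ be a set of $k\ge2$ periods on which the indices $x_t'b$ are distinct.
Define the \emph{quasi-difference}
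$$
D_S(b)\equiv\sum_{t\in S}\omega_t(b)\,Y_t,
\qquad
\omega_t(b)\equiv\prod_{s\in S\setminus\{t\}}\frac1{1-e^{(x_t-x_s)'b}} .
$$
The weights come from the identity
\begin{equation}
\label{eq:identity}
\sum_{t\in S}\omega_t(b)\,\Lambda(x_t'b+a)=\prod_{t\in S}\Lambda(x_t'b+a),
\end{equation}
which is the partial fraction expansion of the right-hand side in the variable $e^{-a}$.
It holds for $a\in\Rb$ and for complex $a$ with $|\operatorname{Im}a|<\pi$.
The conditional mean of $D_S(\beta_0)$ is therefore the probability that all $k$ outcomes would equal one if the errors were independent.
Because $D_S$ is linear in $Y$, this remains true when they are not.

\begin{thm}[Logit inequalities]
\label{thm:logit}
Let Assumption~\ref{asm:model} hold with $H=\Lambda$, and fix $b$ and $\rho\in(0,1)$.
For almost every $x$ and every set $S$ of $k\ge2$ periods with distinct indices $x_t'b$:
\begin{enumerate}
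\item[(a)] If $b\in\Theta_T$, then $0\le\E[D_S(b)\mid x]\le\E[\bar Y_S^{\,k}\mid x]$.
\item[(b)] If $\rho b\in\Theta_T$, then $\E[D_S(b)\mid x]\ge(1-\rho)\min_{t\in S}m_t/(ek)$.
\end{enumerate}
In particular, if both $b$ and $\rho b$ belong to $\Theta_T$, then
\begin{equation}
\label{eq:width}
1-\rho\le e\,k\,\frac{\E[\bar Y_S^{\,k}\mid x]}{\min_{t\in S}m_t}.
\end{equation}
\end{thm}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

Part~(a) confines the mean of $D_S(b)$ to an interval that can be exponentially short in $k$.
Part~(b) shows that overstating the scale pushes this mean above a level that declines only like $1/k$.

\subsection{Point identification with three periods}

Unbounded covariates can substitute for a long panel.
Under Assumption~\ref{asm:model}, $H$ is log-concave, so $h/H$ is nonincreasing and $\lambda\equiv\lim_{u\to-\infty}h(u)/H(u)$ exists in $(0,\infty]$.
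We say that $H$ has an \emph{exponential tail} if $\lambda<\infty$.
The logistic and Laplace links qualify, and the normal link does not.

\begin{thm}[Three periods]
\label{thm:three}
Let Assumptions~\ref{asm:model} and~\ref{asm:direction} hold with $T\ge3$ and $\lambda<\infty$.
Suppose that
\begin{enumerate}
\item[(i)] the support of $(X_1'\beta_0,X_2'\beta_0,X_3'\beta_0)$ is $\R^3$;
\item[(ii)] $\E[e^{\lambda'|A|}\mid X]\le L$ almost surely, for some $\lambda'>\lambda$ and $L<\infty$;
\item[(iii)] almost surely, $\Pr(V_2\le u,V_3\le u\mid X,A)\le\tau(u)H(u)$ for all $u$, where $\tau(u)\to0$ as $u\to-\infty$.
\end{enumerate}
Then $\Theta_T=\{\beta_0\}$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

Condition~(iii) is tail independence.
It holds for a Gaussian copula with any correlation below one.
The argument is one of identification at infinity, and we make no claim about estimation with $T=3$.

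\subsection{Discussion}

\begin{remark}[Conditions on the population are needed]
\label{rem:population}
For each $c>1$, a logistic variable $V$ satisfies $cV\eqd V'-B$, with $V'$ logistic and $B$ independent of $V'$ (Lemma~\ref{lem:bridge}).
If the true errors are identical across periods, $B$ can be absorbed into the fixed effect, and $\mathcal C_T\supseteq[1,\infty)$ for every $T$.
The right-hand side of~\eqref{eq:width} then exceeds one.
\end{remark}

\begin{remark}[Two periods]
Let $T=2$, with independent logistic errors.
Set $A'=-\infty$, $-(z_1+z_2)$, or $+\infty$ according as $Y_1+Y_2$ equals $0$, $1$, or $2$.
Because $\Pr(Y_2=1\mid Y_1+Y_2=1,x)=\Lambda(z_2-z_1)$, this $A'$ rationalizes $2z$.
Thus $2\beta_0\in\Theta_2$ for all covariates and fixed effects, and three periods are minimal in Theorem~\ref{thm:three}.
The factor two is the familiar limit of the dummy-variable logit estimator \citep{Abrevaya}.
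\end{remark}

\begin{remark}[Probit]
\label{rem:probit}
Let $V\mid(X,A)\sim\mathcal N(0,\Sigma)$ for a nonsingular correlation matrix $\Sigma$.
With $\iota$ the vector of ones, put $s^2\equiv1/(\iota'\Sigma^{-1}\iota)$ and $\bar V\equiv s^2\iota'\Sigma^{-1}V$.
Each $V_t-\bar V$ is independent of $\bar V$ and has variance $1-s^2>0$.
For $c\equiv(1-s^2)^{-1/2}$, the variable $A'=c(A-\bar V)$ therefore rationalizes $cz$.
Hence $c\in\mathcal C_T$ and $c-1\ge s^2/2$, for all covariates and fixed effects.
\end{remark}

\begin{remark}[Binary covariates]
The bound~\eqref{eq:width} counts distinct index values rather than periods.
A binary covariate, as in the parametric design of BLM, permits only $k=2$.
The limitation is real.
If $X_t\in\{0,1\}$ and $A$ is independent of $X$, a constant $A'$ rationalizes
$b=\Lambda^{-1}(\E\Lambda(\beta_0+A))-\Lambda^{-1}(\E\Lambda(A))$ for every $T$.
This coefficient is strictly attenuated when $A$ is nondegenerate \citep{NKH}.
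\end{remark}

\section{Long panels}
\label{sec:long}

\subsection{Rates of contraction}

Fix $L\ge1$.
The population may vary with $T$, subject to the following conditions.

\begin{asm}
\label{asm:copula}
Given $(X,A)$, the vector $(\Phi^{-1}(H(V_t)))_{t\le T}$ is $\mathcal N(0,\Sigma)$, where $\Sigma$ is a nonrandom correlation matrix with eigenvalues in $[1/L,L]$.
\end{asm}

\begin{asm}
\label{asm:covariates}
Almost surely, $|X_t'\beta_0|\le L$ for all $t$.
With positive probability, the $T$ indices $X_t'\beta_0$ are distinct and their empirical variance is at least $1/L$.
\end{asm}

Assumption~\ref{asm:copula} covers independent errors and Gaussian AR(1) copulas with any fixed autoregressive coefficient in $(-1,1)$.
Call the fixed effect \emph{bounded} if $|A|\le L$.
Call it \emph{normal} if $A\mid X\sim\mathcal N(g(X),\sigma^2)$, with $|g|\le L$ and $0<\sigma\le L$.

\begin{thm}[Rates]
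\label{thm:rates}
Under Assumptions~\ref{asm:model}--\ref{asm:covariates}, there are positive constants $\kappa$, $C$, and $T_0$, depending only on $L$, such that for $T\ge T_0$:
\begin{enumerate}
\item[(a)] For logit with a bounded fixed effect, $e^{-CT}\le\diam\mathcal C_T\le e^{-\kappa T}$.
\item[(b)] For probit with a bounded fixed effect, $\kappa/T\le\diam\mathcal C_T\le C/T$.
\item[(c)] For logit with a normal fixed effect, $\diam\mathcal C_T\le e^{-\kappa(\log T)^2}$.
\item[(d)] For probit with a normal fixed effect, $\diam\mathcal C_T\ge1-(1+\sigma^2)^{-1/2}$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

In part~(a), point identification fails at every $T\ge T_0$, but only by an exponentially small amount.
In part~(b), the failure has the same order as the incidental parameter bias.
A probit bias correction that achieves $o(1/T)$ must therefore rely on restrictions beyond~\eqref{eq:model}.
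In part~(c), we prove only an upper bound.

\subsection{The limit set}

Let $\mathcal C_\infty\equiv\bigcap_{T\ge2}\mathcal C_T$.
The next result shows that, in the limit, the only ambiguity is a factor of the fixed effect that rescales the link.

\begin{thm}[Limit set]
\label{thm:limit}
Let Assumptions~\ref{asm:model} and~\ref{asm:direction} hold for every $T$.
Suppose that $(X_t)_{t\ge1}$ is i.i.d., that $X_t'\beta_0$ has support $\R$, that $(V_t)_{t\ge1}$ is stationary and ergodic, and that $(X_t)$, $(V_t)$, and $A$ are mutually independent.
Then $c>0$ belongs to $\mathcal C_\infty$ if and only if there are independent real random variables $A_0$, $B$, and $V\sim H$ with
\begin{equation}
\label{eq:factor}
A\eqd A_0+B
\qquad\text{and}\qquad
V-B\eqd V/c .
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] If $A$ is normal with positive variance, then $\mathcal C_\infty=\{1\}$ if and only if $H$ is not a normal CDF.
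\item[(b)] If $H=\Lambda$ and either $\E e^{A}$ or $\E e^{-A}$ is finite, then $\mathcal C_\infty=\{1\}$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\section{Inference}
\label{sec:inference}

\subsection{Setup and notation}

Let $H=\Lambda$, let $X_t$ be scalar, and let $\beta_0$ lie in a known interval $\mathcal B\equiv[\underline b,\bar b]\subset(0,\infty)$.
The sample consists of $n\ge2$ i.i.d.\ units, and $\E_n$ denotes the sample average.
Put $K_n\equiv\lceil\log n\rceil+1$.

For integers $2\le k\le K_n$ and $|M|\le K_n$, select periods for each unit as follows.
Go through the periods in order.
Retain period $t$ if $X_t\in[M,M+1]$ and $X_t$ is at least $1/(4k)$ away from every value already retained.
Stop when $k$ periods have been retained, and call this set $S$.
Define
$$
w(b)\equiv\Bigl(\sum_{t\in S}|\omega_t(b)|\Bigr)^{-1},\qquad
\psi_{k,M}(b)\equiv w(b)D_S(b),\qquad
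\chi_{k,M}(b)\equiv w(b)\bigl(\bar Y_S^{\,k}-D_S(b)\bigr).
$$
If fewer than $k$ periods are retained, set all three to zero.
Taking $a=+\infty$ in~\eqref{eq:identity} gives $\sum_t\omega_t(b)=1$.
Hence $w(b)\le1$, and both moment functions take values in $[-2,2]$.

\subsection{Confidence sets}

Let $J$ be the smallest nonnegative integer with $(5/4)^J\underline b\ge\bar b$.
For $\alpha\in(0,1)$, set
$$
r_n\equiv\sqrt{\frac8n\log\frac{(J+2)K_n(2K_n+1)}{\alpha}} .
$$
Let $\mathrm{CS}_{1-\alpha}$ consist of all $b\in\mathcal B$ such that, for every pair $(k,M)$ above,
$$
\E_n\chi_{k,M}(b)\ge-r_n
\qquad\text{and}\qquad
\E_n\psi_{k,M}\bigl((5/4)^jb\bigr)\ge-r_n\quad\text{for }j=0,\ldots,J.
$$

\begin{thm}[Coverage and length]
\label{thm:inference}
Let Assumption~\ref{asm:model} hold in the setting of this section.
\begin{enumerate}
\item[(a)] For all $n$ and $T$, every population, and every $b\in\Theta_T\cap\mathcal B$, we have $\Pr(b\in\mathrm{CS}_{1-\alpha})\ge1-\alpha$.
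\item[(b)] Suppose in addition that Assumption~\ref{asm:copula} holds, that $|A|\le L$, and that the $X_t$ are i.i.d.\ with a fixed continuous positive density on $\R$.
If $T/\log n\to\infty$, then for every $\varepsilon>0$,
$$
\sup_{b\in\mathrm{CS}_{1-\alpha}}|b-\beta_0|=O_p(n^{-1/2+\varepsilon}).
$$
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

The construction uses no knowledge of $L$, $\Sigma$, or the covariate density.
Its constants are conservative, and we have not studied its performance at practical sample sizes.
For comparison, take the probit link in the populations of part~(b).
By Remark~\ref{rem:probit}, $\Theta_T$ contains two points at least $\beta_0/(2LT)$ apart.
Any set that covers each point of $\Theta_T$ with probability $1-\alpha$ is therefore at least that long with probability at least $1-2\alpha$.
When $T$ is of order $(\log n)^2$, logit admits a nearly root-$n$ rate, while probit admits at best a logarithmic one.

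\appendix
\section{Proofs}
\label{app:proofs}

We begin with two lemmas.
The case $\rho<1$ of the first is due to \citet{WL}.

\begin{lemma}[Rescaling]
\label{lem:bridge}
For $\rho\in(0,1)\cup(1,3/2]$, let
$$
f_\rho(v)\equiv\frac{\sin\pi\rho}{2\pi(\cosh\rho v+\cos\pi\rho)},\qquad\vartheta_\rho\equiv\pi(1-1/\rho).
$$
Then $|f_\rho(v)|\ge\pi^{-1}|\sin\pi\rho|\,\Lambda'(\rho v)$, and for all $u\in\R$,
\begin{equation}
\label{eq:bridge}
\Lambda(\rho u)=\int\Lambda(u+v)f_\rho(v)\,dv+\one\{\rho>1\}\,\frac2\rho\operatorname{Re}\Lambda(u+i\vartheta_\rho).
\end{equation}
For $\rho<1$, $f_\rho$ is a density with mean zero and variance $(\rho^{-2}-1)\pi^2/3$.
For $\rho>1$, it is negative.
\end{lemma}

\begin{proof}
The lower bound follows from $\Lambda'(y)=1/(2\cosh y+2)$.
For~\eqref{eq:bridge}, integrate $\zeta\mapsto\Lambda(\rho\zeta)/(e^{\zeta-u}-1)$ counterclockwise around the strip $|\operatorname{Im}\zeta|\le\pi$.
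The integrand decays exponentially at both ends.
At $\zeta=v\pm i\pi$ we have $1/(e^{\zeta-u}-1)=-\Lambda(u-v)$, and $\operatorname{Im}\Lambda(\rho v+i\pi\rho)=\pi f_\rho(v)$.
The integral divided by $2\pi i$ is therefore $\int\Lambda(u-v)f_\rho(v)\,dv$, and $f_\rho$ is even.

The residue at $\zeta=u$ is $\Lambda(\rho u)$.
For $\rho<1$ there are no other poles.
For $\rho>1$ there are two more, at $\pm i\pi/\rho$, with residues $-\rho^{-1}\Lambda(u\pm i\vartheta_\rho)$.
This proves~\eqref{eq:bridge}.

For $\rho<1$, letting $u\to\infty$ shows that $f_\rho$ is a density.
Then~\eqref{eq:bridge} says that $V-B\eqd V/\rho$ for independent $V\sim\Lambda$ and $B\sim f_\rho$, which gives the variance.
\end{proof}

\begin{lemma}[Average outcomes]
\label{lem:tail}
Let Assumptions~\ref{asm:model} and~\ref{asm:copula} hold.
Let $S$ be a set of $k$ periods, possibly depending on $X$, and let $p\equiv\max_{t\in S}H(X_t'\beta_0+A)$.
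\begin{enumerate}
\item[(a)] $\E[\bar Y_S^{\,k}\mid X,A]\le2\exp(-\kappa k(1-p)^4)$, where $\kappa$ depends only on $L$.
\item[(b)] For each $\eta\in(0,1)$ there is $p_\eta>0$, depending only on $\eta$ and $L$, such that $p\le p_\eta$ implies $\E[\bar Y_S^{\,k}\mid X,A]\le2\eta^k$.
\item[(c)] $\Var(\bar Y_S\mid X,A)\le L/k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $(X,A)$.
Put $N_t\equiv\Phi^{-1}(H(V_t))$ and $q\equiv\Phi^{-1}(p)$, so that $Y_t\le\one\{N_t\le q\}$ on $S$.

\emph{Part~(a).}
The function $F\equiv k^{-1}\sum_{t\in S}\min\{1,(N_t-q)_+\}$ is $k^{-1/2}$-Lipschitz in $N$.
It satisfies $F\le1-\bar Y_S$ and $\E F\ge\delta\equiv1-\Phi(q+1)$.
A $\ell$-Lipschitz function of a standard normal vector falls $r$ below its mean with probability at most $e^{-r^2/(2\ell^2)}$ \citep[Theorem~5.6]{BLMass}.
Hence $\Pr(F\le\delta/2)\le e^{-k\delta^2/(8L)}$.
Off this event, $\bar Y_S^{\,k}\le e^{-k\delta/2}$.
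Finally, $\delta\ge\kappa(1-p)^2$, because $(1-\Phi(q+1))/(1-\Phi(q))^2$ is continuous and positive, with limits $1$ and $\infty$ as $q\to-\infty$ and $q\to\infty$.

\emph{Part~(b).}
If $q<0$ and $\bar Y_S\ge\eta$, then $\sum_{t\in S}N_t^2\ge\eta kq^2$.
Since $\E\exp(\sum_{t\in S}N_t^2/(4L))\le2^{k/2}$, this has probability at most $(\sqrt2\,e^{-\eta q^2/(4L)})^k$.
That bound is at most $\eta^k$ for sufficiently negative $q$.

\emph{Part~(c).}
Expand $Y_t$, a function of $N_t$, in orthonormal Hermite polynomials with coefficients $a_{tj}$.
The covariance of $Y_s$ and $Y_t$ is $\sum_{j\ge1}a_{sj}a_{tj}\Sigma_{st}^j$.
By the Schur product theorem, entrywise multiplication by a correlation matrix preserves the inequality $\Sigma\preceq LI$.
Thus $\Var(\sum_{t\in S}Y_t)\le L\sum_{t\in S}\Var(Y_t)\le Lk$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logit}]
Fix $x$ outside the null sets in the definition of $\Theta_T$, and write $u_t\equiv x_t'b$.

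\emph{Part~(a).}
Let $A'$ rationalize $u$.
By~\eqref{eq:identity}, $\E[D_S(b)\mid A']=\prod_{t\in S}\Lambda(u_t+A')\ge0$.
By the arithmetic--geometric mean inequality and Jensen's inequality, this product is at most $(\E[\bar Y_S\mid A'])^k\le\E[\bar Y_S^{\,k}\mid A']$.
Take expectations.

\emph{Part~(b).}
Let $A'$ rationalize $\rho u$.
Draw $B\sim f_\rho$ independently and put $A^*\equiv A'/\rho+B$.
Lemma~\ref{lem:bridge} gives $m_t=\E\Lambda(u_t+A^*)$, so~\eqref{eq:identity} gives
$$
\E[D_S(b)\mid x]=\E\prod_{t\in S}\Lambda(u_t+A^*).
$$
Let $r\in S$ have the smallest index.
On the event $\{u_r+A^*\ge\log k\}$, the product is at least $(1+1/k)^{-k}\ge1/e$.
Since $\sin\pi\rho\ge\pi\rho(1-\rho)$, Lemma~\ref{lem:bridge} gives $\Pr(B\ge-v)\ge(1-\rho)\Lambda(\rho v)$ for all $v\in\Rb$.
The event therefore has probability at least
$$
(1-\rho)\,\E\Lambda(\rho u_r+A'-\rho\log k)\ge(1-\rho)\,m_r/k,
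$$
where we used $\Lambda(y-d)\ge e^{-d}\Lambda(y)$ for $d\ge0$.
This proves~(b), and (a) and~(b) together give~\eqref{eq:width}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
The function $\log H$ is concave and $\lambda$-Lipschitz.
For $d>0$, the ratio $H(u-d)/H(u)$ is thus nondecreasing in $u$ and tends to $e^{-\lambda d}$ as $u\to-\infty$.
We may take $\tau$ nondecreasing and at most one.
Fix $c\in\mathcal C_T$.

\paragraph{Step one: a sequence of paths.}
Suppose that $0<z_3-z_2<j+1$.
By~(ii) and Jensen's inequality, $m_2\ge H(z_2)\E[e^{-\lambda|A|}\mid x]\ge H(z_2)/L$.
By~(ii) and~(iii), for every $R>0$,
\begin{align*}
\Pr(Y_2=Y_3=1\mid x)
&\le\E[\tau(z_3+A)H(z_3+A)\mid x]\\
&\le e^{\lambda(j+1)}H(z_2)\,L\bigl(\tau(z_3+R)+e^{-(\lambda'-\lambda)R}\bigr).
\end{align*}
Take $R$ large and then $z_2$ very negative.
By~(i), for each $j\ge1$ there is a path, outside all relevant null sets, with
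$$
|z_2-z_1-1|<1/j,\qquad j<z_3-z_2<j+1,\qquad\Pr(Y_2=Y_3=1\mid x)\le m_2/j .
$$

\paragraph{Step two: the limit of $m_1/m_2$.}
At the $j$th path, let $A'$ rationalize $cz$, and put $p_t\equiv H(cz_t+A')$.
Fix $u_0\in\R$ and let $G\equiv\{cz_2+A'>u_0\}$.
For large $j$, on $G$ we have $1-p_3\le1-H(u_0+cj)\le H(u_0)/2\le p_2/2$.
Consequently, on $G$,
$$
\Pr(Y_2=Y_3=1\mid A')\ge p_2-(1-p_3)\ge p_2/2 .
$$
It follows that $\E[p_1\one_G]\le\E[p_2\one_G]\le2m_2/j$.
Off $G$, with $d\equiv c(z_2-z_1)$,
$$
e^{-\lambda d}p_2\le p_1\le\frac{H(u_0-d)}{H(u_0)}\,p_2 .
$$
Every limit point of $m_1/m_2$ therefore lies in $[e^{-\lambda c},H(u_0-c)/H(u_0)]$.
Letting $u_0\to-\infty$ gives $m_1/m_2\to e^{-\lambda c}$.
The same argument applies along the same paths with $1$ in place of $c$, so $c=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Constants depend only on $L$.
For the upper bounds, we fix $c\in\mathcal C_T$ and a path $x$, outside the null sets, with the properties in Assumption~\ref{asm:covariates}.

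\paragraph{Step one: upper bounds for logit.}
In both~(a) and~(c), $\min_tm_t\ge\kappa$.
Applying~\eqref{eq:width} to $\beta_0$ and $c\beta_0$, with all $T$ periods, gives
$$
1-\min\{c,1/c\}\le CT\,\E[\bar Y^{\,T}\mid x].
$$
In~(a), Lemma~\ref{lem:tail}(a) with $p\le\Lambda(2L)$ bounds the expectation by $2e^{-\kappa T}$.
In~(c), $1-p\ge\kappa T^{-1/8}$ when $A\le\frac18\log T$.
The expectation is then at most $2e^{-\kappa\sqrt T}+\Pr(A>\frac18\log T\mid x)$, which is at most $e^{-\kappa(\log T)^2}$ for large $T$.
Reducing $\kappa$ gives both upper bounds.

\paragraph{Step two: lower bound for logit.}
Fix any $(x,a)$ with $|z_t|\le L$ and $|a|\le L$, and let $P$ be the distribution of $Y$ given $(X,A)=(x,a)$.
In terms of the Gaussian vector of Assumption~\ref{asm:copula}, each event $\{Y=y\}$ contains a unit cube inside $[-C,C]^T$.
The density there is at least $(2\pi L)^{-T/2}e^{-LC^2T/2}$.
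Hence $\min_yP(y)\ge\mu\equiv e^{-C_1T}$ for a constant $C_1>0$.

Define $c>1$ by $(c^2-1)\pi^2/3=\mu^3/(2T^2)$, and let $B\sim f_{1/c}$.
With $r\equiv\mu/T$, Chebyshev's inequality gives $\theta\equiv\Pr(|B|\le r)\ge1-\mu/2$.
Let $Q_v$ be the distribution of independent Bernoulli variables with means $\Lambda(cz_t+ca+v)$, and let $\bar Q\equiv\E Q_B$.
By Lemma~\ref{lem:bridge}, $\bar Q$ and $P$ have the same means.
Put
$$
R_v\equiv Q_v+\theta^{-1}\one\{|v|\le r\}(P-\bar Q).
$$
Then $R_v$ has mass one and the same means as $Q_v$, and $\E R_B=P$.

It remains to check that $R_v\ge0$.
For $|v|,|v'|\le r$, the bound $\Lambda'\le1/4$ gives $|Q_v(y)-Q_{v'}(y)|\le Tr/2=\mu/2$.
For $|v|\le r$, it follows that
$$
\bar Q(y)\le\theta\bigl(Q_v(y)+\mu/2\bigr)+1-\theta\le\theta Q_v(y)+P(y),
$$
as required.
Drawing $B$ and then $Y\sim R_B$, with $A'=ca+B$, shows that $P\in\mathcal M(cz)$.
Since $c$ does not depend on $(x,a)$, mixing over $a$ gives $c\in\mathcal C_T$.
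As $c-1\ge e^{-CT}$, part~(a) is proved.

\paragraph{Step three: lower bounds for probit.}
In Remark~\ref{rem:probit}, $s^2\ge1/(LT)$, which gives the lower bound in~(b).
In~(d), $m_t=\Phi(cz_t+cg(x))$ for $c=(1+\sigma^2)^{-1/2}$, so the constant $A'=cg(x)$ rationalizes $cz$.

\paragraph{Step four: upper bound for probit when $c<1$.}
Let $A'$ rationalize $cz$.
Put $s^2\equiv c^{-2}-1$ and $A^*\equiv A'/c+sN$, where $N$ is an independent standard normal variable.
Then $\E\Phi(\zeta+A)-\E\Phi(\zeta+A^*)$ vanishes at the $T$ points $\zeta=z_t$.
Its derivative is $\varphi(\zeta)F(\zeta)$, where
$$
F(\zeta)\equiv\E e^{-\zeta A-A^2/2}-\E e^{-\zeta A^*-(A^*)^2/2}
$$
and integrands are zero when $A^*$ is infinite.
By Rolle's theorem, for each $0\le j\le T-2$ the $j$th derivative of $F$ has a zero $\zeta_j\in[-L,L]$.
That is,
\begin{equation}
\label{eq:rolle}
\E\bigl[(A^*)^je^{-\zeta_jA^*-(A^*)^2/2}\bigr]=\E\bigl[A^je^{-\zeta_jA-A^2/2}\bigr].
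\end{equation}

At $j=0$, the right-hand side is at least $e^{-3L^2/2}$.
The integrand on the left is at most $e^{L^2/2}$ and vanishes as $|A^*|\to\infty$, uniformly in $\zeta_0$.
Hence $\Pr(|A^*|\le R)\ge\kappa$ for some constant $R$.

At the even $j\in\{T-3,T-2\}$, the right-hand side of~\eqref{eq:rolle} is at most $L^je^{L^2/2}$.
The integrand on the left is nonnegative, and is at least $\kappa(2L)^j$ when $2L\le A^*\le2L+2R$.
With $\ell\equiv2L+R$, this gives $\Pr(|A^*-\ell|\le R)\le C2^{-T}$.

The likelihood ratio for shifting $sN$ by $\ell$ has second moment $e^{\ell^2/s^2}$.
By the Cauchy--Schwarz inequality,
$$
\kappa^2\le\Pr(|A^*|\le R)^2\le e^{\ell^2/s^2}\Pr(|A^*-\ell|\le R)\le Ce^{\ell^2/s^2}2^{-T}.
$$
Thus $1-c\le s^2\le C/T$ for large $T$.

\paragraph{Step five: upper bound for probit when $c>1$.}
For $u\in[0,1]$, let $a_c(u)\in\Rb$ solve $T^{-1}\sum_t\Phi(cz_t+a)=u$, and put
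$$
G_c(u)\equiv T^{-1}\sum_tz_t\Phi(cz_t+a_c(u)).
$$
For $u\in(0,1)$, write $\varphi_t\equiv\varphi(cz_t+a_c(u))$.
Let $\tilde z$ and $\tilde v$ be the mean and variance of the $z_t$ under weights proportional to $\varphi_t$.
Differentiation gives
$$
G_c'(u)=\tilde z,\qquad
G_c''(u)=-\frac{c\,\tilde v}{T^{-1}\sum_t\varphi_t},\qquad
\partial_cG_c(u)=T^{-1}\sum_t(z_t-\tilde z)^2\varphi_t .
$$
Thus $G_c$ is $L$-Lipschitz and concave in $u$, and nondecreasing in $c$.

Let $A'$ rationalize $cz$, and set $U\equiv\E[\bar Y\mid x,A]$ and $\bar c\equiv\min\{c,2\}$.
Jensen's inequality gives
\begin{equation}
\label{eq:jensen}
\E G_1(U)=T^{-1}\sum_tz_tm_t=\E G_c(\E[\bar Y\mid A'])\ge\E G_c(\bar Y)\ge\E G_{\bar c}(\bar Y).
\end{equation}
With $\delta\equiv\Phi(-2L)$, we have $U\in[\delta,1-\delta]$.
For scales in $[1,2]$ and $u\in[\delta/2,1-\delta/2]$, the weights $\varphi_t$ are bounded away from zero.
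On that range, $|G_c''|\le C$ and, by Assumption~\ref{asm:covariates}, $\partial_cG_c\ge\kappa$.
Using Taylor's theorem when $\bar Y\in[\delta/2,1-\delta/2]$, and the Lipschitz bound otherwise,
$$
G_{\bar c}(\bar Y)\ge G_1(U)+\kappa(\bar c-1)+G_{\bar c}'(U)(\bar Y-U)-C(\bar Y-U)^2 .
$$
The term linear in $\bar Y-U$ has mean zero.
By~\eqref{eq:jensen} and Lemma~\ref{lem:tail}(c), $\bar c-1\le C/T$.
For large $T$ this forces $c=\bar c$, which completes part~(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
If~\eqref{eq:factor} holds, generate the data with $A=A_0+B$.
Then $\E[Y_t\mid x,A_0]=H(cz_t+cA_0)$ for all $t$, so $c\in\mathcal C_\infty$.
For the converse, fix $c\in\mathcal C_\infty$.

\paragraph{Step one: one coupling for all periods.}
Let $\nu$ be the distribution of $X_t'\beta_0$, and let $g$ range over a countable dense set of continuous compactly supported functions.
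The process $(X_t,V_t)$ is ergodic, being the product of an i.i.d.\ process and an ergodic one.
By the ergodic theorem and Fubini's theorem, for almost every infinite path $x$,
\begin{equation}
\label{eq:ergodic}
T^{-1}\sum_{t\le T}g(z_t)Y_t\to\int g(z)H(z+A)\,\nu(dz)
\quad\text{almost surely given }x,\text{ for every }g.
\end{equation}
Fix such a path at which, in addition, the empirical distribution of the $z_t$ converges weakly to $\nu$ and $(cz_t)_{t\le T}$ can be rationalized for every $T$.

For each $T$, adjoin a rationalizing variable $A'_T$ to $(A,Y_1,Y_2,\ldots)$ by drawing it from its conditional distribution given $(Y_1,\ldots,Y_T)$.
The joint distributions are tight on $\R\times\{0,1\}^{\mathbb N}\times\Rb$.
Any weak limit point has the same marginal for $(A,Y_1,Y_2,\ldots)$.
Its last coordinate $A'$ satisfies $\E[f(A')(Y_t-H(cz_t+A'))]=0$ for every $t$ and every continuous $f$ on $\Rb$.

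\paragraph{Step two: factorization.}
Multiply the last equality by $g(z_t)$, average over $t$, and use~\eqref{eq:ergodic} with dominated convergence.
Almost surely, for every $g$,
$$
\int g(z)\bigl(\E[H(z+A)\mid A']-H(cz+A')\bigr)\,\nu(dz)=0 .
$$
The term in parentheses is continuous in $z$, and $\nu$ has full support, so that term vanishes identically.
In particular, $A'$ is finite.

Put $A_0\equiv A'/c$ and $B\equiv A-A_0$.
Then $\E[H(u+B)\mid A_0]=H(cu)$ for all $u$.
In other words, $V-B\eqd V/c$ conditionally on $A_0$, for an independent $V\sim H$.
A log-concave density has exponentially bounded tails, so the characteristic function of $V$ is analytic near the real line and has isolated real zeros.
The conditional characteristic function of $B$ is therefore uniquely determined and does not depend on $A_0$.
Hence $B$ is independent of $A_0$, which proves~\eqref{eq:factor}.

\paragraph{Step three: parts (a) and (b).}
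By~\eqref{eq:factor}, $\Var B=(c^{-2}-1)\Var V$, so $c\le1$.
Suppose that $c<1$.

If $A$ is normal, then $B$ is normal by the theorem of \citet{Cramer}, which states that independent summands of a normal variable are normal.
Iterating $V\eqd c(V-B)$ gives $V\eqd-\sum_{j\ge1}c^jB_j$ for independent copies $B_j$ of $B$, so $H$ is normal.
Conversely, if $H$ is normal, a normal $B$ satisfies~\eqref{eq:factor} for all $c<1$ close to one.
This proves~(a).

If $H=\Lambda$, then $B\sim f_c$ by Lemma~\ref{lem:bridge} and the uniqueness in Step two.
Then $\E e^{B}=\E e^{-B}=\infty$, and so $\E e^{A}=\E e^{-A}=\infty$.
This proves~(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inference}]
The set $S$ and the weight $w$ depend only on $X$.
If $b\in\Theta_T$, Theorem~\ref{thm:logit} therefore gives $\E\chi_{k,M}(b)\ge0$ and $\E\psi_{k,M}(b')\ge0$ for every $b'\ge b$.
By Hoeffding's inequality, each sample inequality fails with probability at most $e^{-nr_n^2/8}$.
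There are at most $(J+2)K_n(2K_n+1)$ of them, which proves~(a).

For~(b), we use a single pair $(k,M)$ and drop it from the notation.
Let $\mathcal B'\equiv[\underline b,(5/4)^J\bar b]$, and let $\mathcal E$ be the event that $k$ periods are retained.

\paragraph{Step one: the weights.}
On $\mathcal E$, if $X_t$ is the $j$th smallest retained value, then
$$
\prod_{s\in S\setminus\{t\}}|X_t-X_s|\ge\frac{(j-1)!\,(k-j)!}{(4k)^{k-1}}\ge\frac{(k-1)!}{(8k)^{k-1}}\ge(8e)^{-k}.
$$
For $b\in\mathcal B'$ and $|d|\le1$, we have $|1-e^{bd}|\ge\kappa|d|$.
Hence $w(b)\ge C_0^{-k}$ on $\mathcal E$, where $C_0\ge e$ depends only on $\mathcal B$.
In particular, $C_0$ does not depend on $M$.

Set $\eta\equiv C_0^{-1/\varepsilon}$.
Fix $M$ so negative that $2e^{bx+a}\le\min\{\eta,p_\eta\}$ for all $x\le M+1$, $b\in\mathcal B'$, and $|a|\le L$.
Take
$$
k\equiv\Bigl\lceil\frac{\log n}{2\log(C_0/\eta)}\Bigr\rceil,
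\qquad\text{so that}\qquad
\eta^k\le C_0^kn^{-1/2}\quad\text{and}\quad C_0^k\le C_0n^{\varepsilon/2}.
$$
For large $n$, this pair is among those defining $\mathrm{CS}_{1-\alpha}$.
From now on, constants may depend on $M$.

While fewer than $k$ values have been retained, they exclude at most half of $[M,M+1]$.
Each further period is thus retained with conditional probability at least $\kappa$.
Since $T/k\to\infty$, we have $\Pr(\mathcal E)\ge1/2$ for large $n$, and so $\E w(b)\ge C_0^{-k}/2$ on $\mathcal B'$.

\paragraph{Step two: sampling error.}
On $\mathcal B'$, each $\omega_t$ keeps its sign, and $|\partial_b\log|\omega_t(b)||\le Ck$.
The derivatives of $\psi$ and $\chi$ in $b$ are therefore bounded by $Ck$.
Apply the inequality $\sup|f|\le|f(\underline b)|+\int_{\mathcal B'}|f'|$ to $f=(\E_n-\E)\psi$ and to $f=(\E_n-\E)\chi$.
Both suprema have expectation at most $Ck/\sqrt n$.
There is thus $e_n=O_p(n^{-1/2}\log n)$ such that every $b\in\mathrm{CS}_{1-\alpha}$ satisfies
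\begin{equation}
\label{eq:slack}
\E\chi(b)\ge-e_n,\qquad\E\psi\bigl((5/4)^jb\bigr)\ge-e_n\quad(j=0,\ldots,J).
\end{equation}
Put $\Delta_n\equiv k^{3/2}(\eta^k+C_0^ke_n)$, which is $O_p(n^{-1/2+\varepsilon})$.

\paragraph{Step three: candidates above $\beta_0$.}
Let $b>\beta_0$.
On $\mathcal E$, we have $\min_{t\in S}m_t\ge\kappa$.
Theorem~\ref{thm:logit}(b) and Lemma~\ref{lem:tail}(b) give
$$
\E\chi(b)\le\E w(b)\,\bigl(2\eta^k-\kappa(1-\beta_0/b)/k\bigr).
$$
If $b\in\mathrm{CS}_{1-\alpha}$, then~\eqref{eq:slack} and Step one yield $b-\beta_0\le C\Delta_n$.

\paragraph{Step four: candidates below $\beta_0$.}
Let $b'\in\mathcal B'$ satisfy $\rho\equiv\beta_0/b'\in(1,3/2]$.
On $\mathcal E$, put $\Pi(a)\equiv\prod_{t\in S}\Lambda(b'X_t+a)$.
Apply~\eqref{eq:bridge} at $u=b'X_t+A/\rho$, and then~\eqref{eq:identity}, to obtain
$$
\E[D_S(b')\mid X,A]=\int\Pi(A/\rho+v)f_\rho(v)\,dv+\frac2\rho\operatorname{Re}\Pi(A/\rho+i\vartheta_\rho).
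$$
Since $\vartheta_\rho\le\pi/3$, we have $|\Lambda(u+i\vartheta_\rho)|\le(1+e^{-u}/2)^{-1}\le2e^u$.
The last term is therefore at most $2\eta^k$.

In the integral, $\Pi\ge0$ and $f_\rho(v)\le-(2/\pi)(\rho-1)\Lambda'(\rho v)$.
Moreover, $\Pi(A/\rho+v)\ge1/e$ for $v\ge\log k+C$, and the integral of $\Lambda'(\rho v)$ over that range is at least $\kappa k^{-3/2}$.
Hence
$$
\E\psi(b')\le\E w(b')\,\bigl(2\eta^k-\kappa(\rho-1)k^{-3/2}\bigr),
$$
and $\E\psi(b')\ge-e_n$ implies $\rho-1\le C\Delta_n$.

Now let $b\in\mathrm{CS}_{1-\alpha}$ with $b<\beta_0$.
If $b\ge2\beta_0/3$, take $b'=b$ to get $\beta_0-b\le C\Delta_n$.
Otherwise, some $b'=(5/4)^jb$ with $j\le J$ lies in $[2\beta_0/3,5\beta_0/6)$.
Then~\eqref{eq:slack} gives $1/5\le C\Delta_n$, and again $\beta_0-b\le\bar b\le C\Delta_n$.
Together with Step three, this proves~(b).
\end{proof}

\end{document}
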